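# Eigenvalue Spectra of Modular Networks with Arbitrarily Slowly Growing Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The large-degree theory of modular networks predicts a continuous band and a few isolated eigenvalues, and places the detectability transition where the two meet. We determine when this prediction is right, and what replaces it otherwise, for every growth rate $1\ll d\ll N$ of the mean degree. We treat stochastic block models with a fixed number of blocks, of comparable sizes and connection probabilities. The operators are the normalized Laplacian and the adjacency matrix normalized by any continuous function of the degree that is bounded away from zero; the combinatorial Laplacian is not treated. Beyond the band there can be a tail of eigenvalues produced by rare trees. We find its counting exponent and its edge, and prove that the leading eigenvalues detach at this edge. The edge can move at the scales $d\asymp(\log N)^{1/\ell}$, $\ell=1,2,\dots$, and for some operators it moves at infinitely many of them. We also characterize the operators for which it never moves. They all have the Kesten–Stigum threshold, whether or not the blocks are homogeneous.

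---

The modules of a network are visible to a spectral method when they push an eigenvalue past those generated by noise. Extending Ref. [1], Peixoto [2] gave a recipe that locates this transition for general block structures and several operators. He found that the adjacency matrix and the normalized Laplacian share a transition when the blocks are homogeneous, but not in general. The derivation is heuristic, and does not say how large the mean degree $d$ must be compared with the number of nodes $N$.

Transitions of this kind have since been proved for sufficiently dense graphs [3,4]. The noise edge of the adjacency matrix changes character at $d\asymp\log N$ [5,6]. For Erdős–Rényi graphs this crossover was solved in Refs. [7,8], and Ref. [7] proposes block models as a further application. For the normalized and regularized Laplacians of sparse graphs, Refs. [9,10] bound the edge up to a constant factor. Heuristic calculations indicate that localized eigenvectors can preempt the transition [11].

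Here we obtain the exact noise edge and the exact transition, however slowly $d$ diverges. The mechanism of Refs. [7,8], a single node of unusual degree, is the first level of a hierarchy. At level $\ell$ the relevant defect is a tree with $\ell$ unusual generations, whose probability is $e^{-\Theta(d^\ell)}$. To our knowledge this hierarchy and the resulting thresholds are new. The proofs are in the Supplemental Material.

*Unified framework. —* There is a fixed number $B$ of blocks, of sizes $n_r$, and node $i$ lies in block $r_i$. Distinct nodes in blocks $r$ and $s$ are joined independently with probability $p_{rs}=p_{sr}$. As $N\to\infty$ we assume
$$
n_r/N\to\pi_r>0,\qquad Np_{rs}/d\to S_{rs}\in(0,\infty),\qquad d\to\infty,\qquad d=o(N).
$$
No rate of convergence is imposed, so a weak modular structure may be superposed on $S$. Put $\mu_{rs}=S_{rs}\pi_s$, with rows $\mu_r$ and row sums $\theta_r$. We assume that the limits
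$$
\beta_\ell=\lim d^\ell/\log N\in[0,\infty],\qquad \ell=1,2,\dots,
$$
exist, which always holds along a subsequence. Random quantities converge in probability, and "w.h.p." means with probability tending to one.

Let $A$ be the adjacency matrix, $D=\operatorname{diag}(k_i)$ the degree matrix, and $x_i=k_i/d$. We study
$$
W=d^{-1/2}\,\Psi^{-1/2}A\,\Psi^{-1/2},\qquad \Psi=\operatorname{diag}\psi(x_i). \tag{1}
$$
Either $\psi$ is *regular*, meaning continuous on $[0,\infty)$ with $\inf\psi>0$, or $\psi(x)=x$, in which case $\Psi^{-1/2}$ is set to zero at isolated nodes. The choice $\psi=1$ gives $A/\sqrt d$, and $\psi=x$ gives $\sqrt d(I-\mathcal L)$, where $\mathcal L$ is the normalized Laplacian. The choice $\psi=(x+\tau)/(1+\tau)$, $\tau>0$, gives a multiple of the regularized Laplacian $(D+\tau d)^{-1/2}A(D+\tau d)^{-1/2}$ [12]. We write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $W$, and $\mathcal N(z)$ for the number exceeding $z$.

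With $\psi_r=\psi(\theta_r)$, the self-consistent equation of Ref. [2] becomes
$$
1/t_r(z)=z\psi_r-\sum_s\mu_{rs}t_s(z). \tag{2}
$$
For $\operatorname{Im}z>0$ it has a unique solution with $\operatorname{Im}t_r<0$, and $\psi_rt_r(z)=\int(z-\lambda)^{-1}\rho_r(d\lambda)$ for compactly supported probability measures $\rho_r$ [13]. By uniqueness these measures are symmetric. The continuous band is $\rho=\sum_r\pi_r\rho_r$, and we call its upper edge $z_0$.

*Rare trees. —* The *profile* $y_i\in\mathbb R_+^B$ of a node lists its numbers of neighbors in each block, divided by $d$. Writing $|\cdot|$ for the $\ell^1$ norm, $|y_i|=x_i$. Define
$$
\Phi(x)=x\log x-x+1,\qquad I_r(y)=\sum_s\mu_{rs}\Phi(y_s/\mu_{rs}),\qquad I=\min_rI_r .
$$
For $z>z_0$ put $h_z(y)=z\psi(|y|)-y\cdot t(z)$, and for $g\in[0,\infty]$ define
$$
\begin{aligned}
J_1(g)&=\inf\{I(y):\ h_z(y)<1/g\},\\
J_{j+1}(g)&=\inf\{x\,\mathbb EJ_j(\gamma):\ z\psi(x)-x\,\mathbb E\gamma<1/g\}.
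\end{aligned}\tag{3}
$$
The second infimum is over $x\ge0$ and random variables $\gamma$ with finitely many values in $[0,\infty)$ and $\mathbb EJ_j(\gamma)<\infty$. We set $\inf\emptyset=\infty$. Informally, $e^{-d^jJ_j(g)}$ is the price of raising the Green function at a node above $g$ by altering $j$ generations.

For regular $\psi$, define the *depth* and the *cost* of $z$ by
$$
\ell(z)=\inf\{j:J_j(\infty)<\infty\},\qquad \Lambda(z)=J_{\ell(z)}(\infty).
$$
For $\psi(x)=x$ a pendant node is a further defect, and we set
$$
\ell(z)=1,\qquad\Lambda(z)=\min\{J_1(\infty),\ \theta_{\min}+J_1(z)\}\le2\theta_{\min}.
$$
Finally, let
$$
\alpha(z)=\beta_{\ell(z)}\Lambda(z),\qquad z_*=\inf\{z>z_0:\alpha(z)>1\}\in[z_0,\infty], \tag{4}
$$
where $\alpha(z)=\infty$ whenever $\ell(z)$ or $\beta_{\ell(z)}$ is infinite. The function $\alpha$ is nondecreasing.

**Theorem 1.** Under the assumptions above:

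(a) The empirical spectral distribution of $W$ converges to $\rho$.

(b) If $z>z_0$ is a continuity point of $\alpha$ and $\alpha(z)<1$, then $\mathcal N(z)=N^{1-\alpha(z)+o(1)}$.

(c) For $z<z_*$, $\mathcal N(z)\to\infty$. For $z>z_*$, $\mathcal N(z)\le B$ w.h.p.

For regular $\psi$ the depth follows from a scalar iteration. Set
$$
\Gamma_0=\max_rt_r(z),\qquad F_j=\inf_{x\ge0}\,[z\psi(x)-x\Gamma_{j-1}],\qquad\Gamma_j=1/F_j, \tag{5}
$$
with $F_{j+1}=-\infty$ if $F_j=0$. Since $I$ is finite everywhere, induction in Eq. (3) shows that $J_j(g)<\infty$ exactly when $F_j<1/g$, up to and including the first negative $F_j$. Hence $\ell(z)$ is the first $j$ with $F_j<0$.

*Isolated eigenvalues and eigenvectors. —* Let $T(z)=\operatorname{diag}t_r(z)$ and $\Sigma_{rs}=p_{rs}\sqrt{n_rn_s/d}$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_B$. Let $\zeta_j$ be the unique $z>z_0$ at which the $j$th largest eigenvalue of $\Sigma-T(z)^{-1}$ vanishes. Put $\zeta_j=z_0$ if there is none, or if $j>B$. These roots are the isolated eigenvalues predicted in Ref. [2]. For a unit eigenvector $v$ belonging to $\lambda_j$, let $u_r=n_r^{-1/2}\sum_{i:r_i=r}v_i$ be its overlap with block $r$.

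**Theorem 2.** Fix $j$ and suppose that $\zeta_j\to\bar\zeta_j\in[z_0,\infty]$. Then
$$
\lambda_j\to\max(\bar\zeta_j,z_*).
$$

(a) If $z_*<\bar\zeta_j<\infty$, then $\sum_r\psi_r^{-1}(1/t_r)'(\bar\zeta_j)\,u_r^2\to1$. In particular the overlap stays bounded away from zero.

(b) If $\bar\zeta_j\le z_*<\infty$ and $(\Sigma-T(z_*)^{-1})^{-1}$ stays bounded, so that no mode is exactly at its transition, then $u\to0$.

The recipe of Ref. [2] therefore uses the correct edge precisely when $z_*=z_0$. Part (b) concerns the leading eigenvectors, and does not exclude information carried by interior ones.

Let $\varrho$ be the Perron eigenvalue of $\mu$.

**Theorem 3.** Fix $S$, $\pi$ and $\psi$. We have $z_*=z_0$ for every growth rate of $d$ if and only if $\psi(x)/(x+\varrho)$ attains its minimum over $x\ge0$ at each of $\theta_1,\dots,\theta_B$. In that case $T(z_0)=\varrho^{-1/2}I$. In the setting of Theorem 2, a mode $j\le B$ then detaches ($\bar\zeta_j>z_*$) if and only if $\liminf\sigma_j>\sqrt\varrho$.

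The last inequality is the Kesten–Stigum condition, familiar from the nonbacktracking matrix [14]. The simplest such operator is the regularized Laplacian with $\tau=\varrho$. It is a close relative of the Bethe Hessian [15], which has been analyzed at fixed, equal expected degrees in Ref. [16]. Theorem 3 shows that within the family (1), no other threshold is compatible with $z_*=z_0$ at all growth rates.

*Homogeneous blocks. —* Suppose that all $\theta_r=1$, and normalize $\psi(1)=1$. Then $z_0=2$. Writing $z=\sigma+1/\sigma$ with $\sigma>1$, we have $t_r=1/\sigma$. Thus $\zeta_j=\sigma_j+1/\sigma_j$ when $\sigma_j>1$, and the threshold of Ref. [2] is $\sigma_j=1$.

The true threshold is the $\sigma_*\ge1$ with $z_*=\sigma_*+1/\sigma_*$. If $\sigma_j\to\sigma\in(\sigma_*,\infty)$, then $\|u\|^2\to1-\sigma^{-2}$. The overlap therefore jumps at the transition whenever $1<\sigma_*<\infty$.

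Now $h_z(y)$ depends only on $x=|y|$, and $\min_{|y|=x}I(y)=\Phi(x)$ by convexity. For $A$ and $\mathcal L$ we obtain $\ell=1$ and
$$
\Lambda_A=\Phi(1+\sigma^2),\qquad\Lambda_{\mathcal L}=1+\Phi\big(1/(1+\sigma^2)\big).
$$
So $\sigma_*=1$ for $A$ exactly when $\beta_1\ge1/\Phi(2)$, the constant of Refs. [7,8], and for $\mathcal L$ exactly when $\beta_1\ge1/(1+\Phi(1/2))$. Between these values the two transitions differ although the blocks are homogeneous.

For the regularized Laplacian put $\kappa=z/(1+\tau)$. In Eq. (5), $F_j=\kappa\tau$ if $\Gamma_{j-1}\le\kappa$, and $F_j=-\infty$ otherwise. This leaves three cases.

| Range of $\sigma>1$ | $\ell$ | $\Lambda$ |
|---|---|---|
| $\sigma^2<\tau$ | $1$ | $\Phi\big(\tau(1+\sigma^2)/(\tau-\sigma^2)\big)$ |
| $\sigma^2<1/\tau$ | $2$ | $\tau\inf\{\Phi(x)q(x)/(1-q(x)):x\ge0,\ q(x)<1\}$ |
| $\sigma^2\ge\max(\tau,1/\tau)$ | $\infty$ | no tail |

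Here $q(x)=\kappa[\kappa(x+\tau)-x/\sigma]$. In the second row the constraint in Eq. (3) reads $x\,\mathbb E(\gamma-\kappa)>\kappa\tau$. Hence $\Lambda=\kappa\tau\inf_{g>\kappa}J_1(g)/(g-\kappa)$, which gives the stated value.

For $\tau>1$, the threshold $\sigma_*$ moves from $1$ to $\sqrt\tau$ as $d$ decreases through the scale $\log N$. For $\tau<1$ nothing happens at that scale. Instead, $\sigma_*$ moves from $1$ to $1/\sqrt\tau$ at $d\asymp\sqrt{\log N}$. Only for $\tau=1$ does it never move.

The hierarchy need not terminate. For $\psi=(1+x^2)/2$, Eq. (5) becomes
$$
\Gamma_j=2z/(z^2-\Gamma_{j-1}^2),
$$
and $\ell(z)$ is the first $j$ with $\Gamma_{j-1}>z$. At $z=2$ the iterates are $1,\ 4/3,\ 9/5,\ 100/19$. Each $\Gamma_j$ is continuous and decreasing in $z$ where it is defined. For $j\ge4$ it diverges as $z$ decreases to the root $z_j$ of $\Gamma_{j-1}(z)=z$. Hence $2<z_4<z_5<\cdots$. The edge is $z_*=2$ when $d^4\gg\log N$, and
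$$
z_*=z_j\quad\text{when}\quad(\log N)^{1/(j+1)}\ll d\ll(\log N)^{1/j},\qquad j\ge4 .
$$

In summary, the large-degree limit of a modular network has one continuous band but can have many noise edges, selected by the limits of $d^\ell/\log N$. The leading eigenvalues detach at the edge given by Eq. (4). Only the operators of Theorem 3 are described by the band alone at all growth rates, and their transitions coincide for any block structure in our model.

---

# Supplemental Material

Let $\bar A_{ij}=p_{r_ir_j}$ for all $i,j$, and let $U$ be the $N\times B$ matrix of normalized block indicators. Put
$$
X=(A-\bar A)/\sqrt d,\qquad W_0=\Psi^{-1/2}X\Psi^{-1/2},\qquad V=\Psi^{-1/2}U,
$$
so that $W=W_0+V\Sigma V^\top$. We write $\operatorname{spr}$ for the spectral radius and $C$ for constants independent of $N$. Inequalities between vectors are entrywise.

## I. THE DETERMINISTIC EQUATIONS

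For $z>z_0$ we have $t>0$ and $t'<0$. Differentiating Eq. (2) gives $(1/t_r)'=\psi_r-(\mu t')_r$, and thus $T^2\mu(-t')<-t'$. Therefore
$$
(1/t_r)'\ge\psi_r,\qquad\operatorname{spr}(T^2\mu)<1. \tag{S1}
$$
Since $1/t_r+\mu_{rr}t_r\le z\psi_r$, we have $z_0>0$, and $t$ has a finite positive limit at $z_0$. There $\operatorname{spr}(T^2\mu)=1$. Otherwise the implicit function theorem would continue $t$ analytically, with real values, across $z_0\in\operatorname{supp}\rho$.

For $z>z_0$, the iteration
$$
t^{(0)}=0,\qquad1/t^{(n+1)}_r=z\psi_r-(\mu t^{(n)})_r \tag{S2}
$$
converges to $t$. Indeed, by induction $0\le t-t^{(n+1)}\le T^2\mu\,(t-t^{(n)})$.

For every $j$ and $r$,
$$
J_j(g)=0\quad\text{if }g<t_r. \tag{S3}
$$
For $j=1$ take $y=\mu_r$. For the inductive step take $x=\theta_r$, and let $\gamma$ be slightly below $t_s$ with probability $\mu_{rs}/\theta_r$.

Since $h_z$ is nondecreasing in $z$, so are all $J_j$ and $\ell$. So is $\alpha$, because $\beta_j>0$ implies $\beta_{j+1}=\infty$.

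**Lemma 1.** If $z_0<z<z_*$, then $\alpha(z)<1$.

*Proof.* Take $z'\in(z,z_*)$, so that $\alpha(z')\le1$. The claim is immediate unless $\alpha(z')=1$ and $\ell(z)=\ell(z')$. In that case $0<\Lambda(z')<\infty$, and we show that $\Lambda(z)<\Lambda(z')$.

If $\ell\ge2$, take a pair $(x,\gamma)$ admissible at $z'$, and multiply $\gamma$ by an independent Bernoulli variable of mean $z/z'$. The new pair is admissible at $z$, so $\Lambda(z)\le(z/z')\Lambda(z')$.

If $\ell=1$ and $\psi$ is regular, compactness gives $y$ and $r$ with $I_r(y)=\Lambda(z')$ and $h_{z'}(y)\le0$. Then $h_z(y)<0$. Moving $y$ slightly toward $\mu_r$ preserves this inequality and lowers $I_r$.

Now let $\psi(x)=x$. The condition $J_1(\infty)<\infty$ is equivalent to $t_s>z$ for some $s$. It implies $J_1(\infty)<\theta_{\min}$, as one sees from $y=\epsilon e_s$ with $\epsilon$ small. There are three cases.

- If $\Lambda(z')<\theta_{\min}$, the minimizer is nonzero and the preceding argument applies.
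- If $\Lambda(z')>\theta_{\min}$, the same argument applies to the constraint $h_{z'}(y)\le1/z'$.
- If $\Lambda(z')=\theta_{\min}$, then $J_1(z')=0$, so $t_s(z')\ge z'$ for some $s$. Hence $t_s(z)>z$ and $\Lambda(z)<\theta_{\min}$. ∎

*Proof of Theorem 3.* By considering a growth rate with all $\beta_j=0$, we see that $z_*=z_0$ at all rates if and only if $\ell\equiv\infty$ on $(z_0,\infty)$. Both conditions of the theorem fail for $\psi(x)=x$, so let $\psi$ be regular.

We claim that $\ell(z)=\infty$ if and only if some $\Gamma>0$ satisfies
$$
z\psi(x)\ge1/\Gamma+x\Gamma\quad\text{for all }x\ge0. \tag{S4}
$$
Given (S4), iteration (S2) yields $t\le\Gamma$, and then Eq. (5) yields $0<\Gamma_j\le\Gamma$ for all $j$. Conversely, suppose $\ell(z)=\infty$. Taking $x=\theta_r$ with $t_r=\Gamma_0$ shows $\Gamma_1\ge\Gamma_0$. The sequence $\Gamma_j$ is therefore nondecreasing. It is bounded by $z\psi(1)$, and its limit satisfies (S4).

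Suppose $\ell\equiv\infty$. Letting $z\downarrow z_0$ along a subsequence gives a $\Gamma$ satisfying (S4) at $z_0$, with $v=\Gamma\mathbf 1-t(z_0)\ge0$. Subtracting Eq. (2) from (S4) at $x=\theta_r$ gives $v\ge\Gamma T\mu v$. If $v\ne0$, then $v>0$, and so $v>T^2\mu v$. This contradicts $\operatorname{spr}(T^2\mu)=1$. Thus $t(z_0)=\Gamma\mathbf 1$ and $\Gamma^2\varrho=1$. Now (S4) says that $z_0\psi(x)\ge\Gamma(x+\varrho)$, and Eq. (2) gives equality at each $\theta_r$.

Conversely, the minimum condition gives a $\bar z$ at which (S4) holds with $\Gamma=\varrho^{-1/2}$, with equality at each $\theta_r$. Suppose $\bar z>z_0$. Then $v=\Gamma\mathbf 1-t(\bar z)\ge0$ satisfies $v=\Gamma T\mu v$. The case $v=0$ contradicts (S1). Otherwise $v>0$, and $1=\operatorname{spr}(\Gamma T\mu)<\Gamma^2\varrho=1$, which is absurd. So $\bar z\le z_0$, and (S4) holds for all $z>z_0$.

The detachment criterion follows from $T(z_0)^{-1}=\sqrt\varrho\,I$, continuity at $z_0$, and (S1). ∎

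## II. A BOUND FOR THE CENTERED MATRIX

The following argument is that of Refs. [5,7], with a spectral radius replacing their bound on the row sums of the variances.

**Lemma 2.** Fix $z>z_0$ and $t=t(z)$. W.h.p.,
$$
\pm X\preceq\operatorname{diag}\big(1/t_{r_i}+y_i\cdot t+o(1)(1+x_i)\big).
$$

*Proof.* Let $H_{ij}=\sqrt{t_{r_i}t_{r_j}}X_{ij}$ for $i\ne j$, and $H_{ii}=0$. Its nonbacktracking matrix is $\mathcal B_{(i,j),(k,l)}=\mathbf 1_{j=k}\mathbf 1_{i\ne l}H_{kl}$.

By (S1) there is $\omega<1$ such that the matrix $\Omega_{ij}=t_{r_i}t_{r_j}\bar A_{ij}/(d\omega^2)$ has norm at most one for large $N$. Its entries are $O(1/N)$, so $(\Omega^n)_{ij}\le C/N$ for all $n\ge1$. The entries of $H/\omega$ have variance at most $\Omega_{ij}$ and modulus at most $1/q$, where $q\asymp\sqrt d$.

Let $m=O(\log N)$. Then $\mathbb E\|(\mathcal B/\omega)^m\|_F^2$ is at most $N$ times a sum over pairs of nonbacktracking walks of length $m$ with common endpoints. Only pairs in which every edge is traversed at least twice contribute.

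Let $\chi$ be the cycle rank of the union of such a pair. Mark the endpoints and all nodes of degree at least three. Only endpoints can have degree one, so there are $n'\le2\chi+2$ marked nodes. They cut the graph into $s=n'-1+\chi\le3\chi+1$ segments, and $s\le m$. Segments are always traversed in full, $2s+a$ times in total, where $0\le a\le2m$.

A shape is specified by the ends and lengths of the segments and by the sequence of oriented traversals. This gives at most $(n')^{2s}m^s(2s)^{2s+a}$ shapes. Summed over node labels, each contributes at most $q^{-a}N^{n'}(C/N)^s$. Since $(2s/q)^a\le e^{4ms/q}$, the total for a given $\chi$ is at most
$$
N^{1-\chi}(Cm)^{C(\chi+1)}e^{4m(3\chi+1)/q}=N^{1-\chi+o(1)(\chi+1)} .
$$
Hence $\mathbb E\|\mathcal B^m\|_F^2\le\omega^{2m}N^{2+o(1)}$. Taking $m$ to be a large multiple of $\log N$ shows that $\operatorname{spr}\mathcal B<1$ w.h.p.

The Ihara–Bass formula [5, Lemma 4.1] states that, if $\lambda^2\ne H_{ij}^2$ for all $i,j$, the matrix
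$$
\operatorname{diag}\Big(1+\sum_j\frac{H_{ij}^2}{\lambda^2-H_{ij}^2}\Big)-\Big[\frac{\lambda H_{ij}}{\lambda^2-H_{ij}^2}\Big]_{ij}
$$
is singular exactly when $\lambda$ is an eigenvalue of $\mathcal B$. This matrix tends to the identity as $\lambda\to\pm\infty$, so it is positive definite at $\lambda=\pm1$. Bounding the cubic remainder by its absolute row sums gives
$$
\pm H\preceq\operatorname{diag}\Big(1+(1+o(1))\sum_jH_{ij}^2\Big).
$$
To conclude, conjugate by $\operatorname{diag}(t_{r_i}^{-1/2})$, and use $X_{ij}^2\le(A_{ij}+\bar A_{ij}^2)/d$ and $X_{ii}=o(1)$. ∎

## III. THE GEOMETRY OF RARE NODES

Fix $K\ge1$. The *weight* of a subtree $\mathcal T$ of the network is
$$
w(\mathcal T)=\sum_{i\in\mathcal T}\min\{K,I_{r_i}(y_i)\}.
$$

**Lemma 3.** Fix $\epsilon_0>0$, and let $w_0\ge0$ depend on $N$. Consider the subtrees with $|\mathcal T|\le\log^2N$ and $w(\mathcal T)\ge\max(w_0,\epsilon_0|\mathcal T|)$. The expected number of nodes lying in such a subtree is at most $Ne^{-(1-o(1))dw_0}$.

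*Proof.* Condition on the presence of a given tree on $M\le\log^2N$ nodes. Write $y_i=y_i'+y_i''$, where $y_i'$ counts the neighbors outside the tree. The function $\min(K,I_r)$ is bounded and uniformly continuous. So for each $\epsilon>0$,
$$
\min\{K,I_r(y_i)\}\le\min\{K,I_r(y_i')\}+\epsilon+C_\epsilon|y_i''|.
$$

The $y_i'$ are independent of each other and of the internal edges. Chernoff's bound gives $\mathbb P(y_i'=y)\le e^{-dI_{r_i}(y)+o(d)}$ uniformly on bounded sets, and $\mathbb P(|y_i'|>C)\le e^{-Kd}$ for large $C$. There are $O(d^B)$ values with $|y|\le C$. Therefore $\mathbb E\exp(d\min\{K,I_{r_i}(y_i')\})\le e^{o(d)}$.

Next, $d\sum_i|y_i''|=2(M-1)+2Z$, where $Z$ counts the additional internal edges, and $\mathbb Ee^{2C_\epsilon Z}\le e^{O(M^2d/N)}$. Since $\epsilon$ is arbitrary, $\mathbb Ee^{dw(\mathcal T)}\le e^{o(d)M}$.

By Cayley's formula the expected number of subtrees of size $M$ is at most $N(Cd)^M$. Markov's inequality bounds the desired expectation by
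$$
\sum_{M\ge1}MN\,e^{o(d)M-\epsilon\epsilon_0dM-(1-\epsilon)dw_0}\le Ne^{-(1-\epsilon)dw_0}
$$
for every fixed $\epsilon\in(0,1)$ and large $N$. ∎

Fix $0<\delta<\theta_{\min}/2$ and an integer $R\ge1$. Call $i$ *typical* if $|y_i-\mu_{r_i}|\le\delta$. Let $\mathcal A$ be the set of atypical nodes, and $\mathcal A^+$ the set of nodes within distance $R+1$ of $\mathcal A$. Each atypical node has weight at least some $\iota=\iota(\delta)\in(0,1]$.

**Lemma 4.** W.h.p. $|\mathcal A^+|\le Ne^{-\iota d/2}$, so $\mathcal A^+$ is empty if $\beta_1=\infty$. If $\beta_1<\infty$, then w.h.p. each component of the graph induced on $\mathcal A^+$ has at most one cycle, and fewer than $m_0=\lceil2\log N/(\iota d)\rceil$ atypical nodes.

*Proof.* The first claim follows from Lemma 3, applied to paths ending in $\mathcal A$.

Within a component, the atypical nodes are linked by hops of length at most $2R+3$. If there were $m_0$ of them, some subtree would have at most $(2R+3)m_0$ nodes and weight at least $\iota m_0$. By Lemma 3 this has probability at most $N^{-1+o(1)}$.

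The atypical nodes of a component thus lie on a tree with at most $(2R+3)m_0$ nodes. Extend it to a spanning tree by breadth-first search. Two further edges would give a connected subgraph with $M$ nodes and $M+1$ edges, where $M\le(2R+3)m_0+4(R+1)$. In this range $M\log d=o(\log N)$. The expected number of such subgraphs is therefore at most $\sum_MN(Cd)^MM^4(Cd/N)^2=N^{-1+o(1)}$. ∎

## IV. UPPER BOUND ON THE TAIL

**Proposition 5.** Let $z_0<z_1<z$ and $a<\alpha(z_1)$. W.h.p. there is a set $\mathcal D$ of at most $N^{1-a}$ nodes such that $|\langle v,W_0v\rangle|\le z\|v\|^2$ for every $v$ vanishing on $\mathcal D$.

*Proof.* We may assume $\alpha(z_1)>0$. Throughout, $t,h,J_j,\ell,\Lambda$ are evaluated at $z_1$. Put $\eta=(z-z_1)/4$. Since $h(\mu_r)=1/t_r$, we can choose $\delta$ so that
$$
h(y_i)+\eta\psi(x_i)\ge1/t_{r_i}\quad\text{for typical }i. \tag{S5}
$$
Let $f=\Psi^{-1/2}v$ and $\|f\|_\Psi^2=\sum_i\psi(x_i)f_i^2\le\|v\|^2$. Note that $\|f\|^2\le Cd\|f\|_\Psi^2$.

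*Step 1: separating the atypical nodes.* We use a discrete IMS localization [17]. Set
$$
\varphi_i=\tfrac\pi2\min\{1,(\operatorname{dist}(i,\mathcal A)-1)_+/R\},\qquad f^0_i=f_i\sin\varphi_i,\qquad f^1_i=f_i\cos\varphi_i .
$$
Then
$$
\langle f,Af\rangle=\langle f^0,Af^0\rangle+\langle f^1,Af^1\rangle+\sum_{ij}A_{ij}f_if_j\big(1-\cos(\varphi_i-\varphi_j)\big).
$$
The last sum involves only edges between typical nodes of $\mathcal A^+$. By Lemma 4 these edges form a forest of maximal degree $O(d)$ together with a matching, so their adjacency matrix has norm $O(\sqrt d)$. The sum is therefore at most $C\sqrt d\,R^{-2}\|f\|_\Psi^2$ in modulus, with $C$ independent of $R$. Fix $R$ with $CR^{-2}<\eta$.

Since $f-f^0$ is supported on $\mathcal A^+$,
$$
d^{-1/2}\,|\langle f,\bar Af\rangle-\langle f^0,\bar Af^0\rangle|\le C\sqrt{d|\mathcal A^+|/N}\,\|f\|^2=o(1)\|f\|_\Psi^2 .
$$
Lemma 2 and (S5) give $|\langle f^0,Xf^0\rangle|\le(z_1+\eta+o(1))\|f^0\|_\Psi^2$. It remains to find $\mathcal D\subset\mathcal A^+$ such that
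$$
d^{-1/2}|\langle f^1,Af^1\rangle|\le(z_1+3\eta+o(1))\|f^1\|_\Psi^2. \tag{S6}
$$
There is nothing to prove if $\beta_1=\infty$, so assume $\beta_1<\infty$.

We will use the following inequality on a rooted forest, with numbers $g_l>0$ assigned to the non-root nodes. For a parent $i$ and a child $l$, we have $2|f_if_l|/\sqrt d\le g_lf_i^2/d+f_l^2/g_l$. Summing over edges gives
$$
d^{-1/2}|\langle f,A_{\rm forest}f\rangle|\le\sum_i(1/g_i+s_i)f_i^2,\qquad s_i=\frac1d\sum_{l\text{ child of }i}g_l, \tag{S7}
$$
where the term $1/g_i$ may be omitted at the roots.

*Step 2: the set $\mathcal D$ for regular $\psi$.* Remove one edge from each cycle in $\mathcal A^+$. These edges form a matching, so they affect (S6) only through the $o(1)$ term. Root each resulting tree and work upward from the leaves. Below, "children" excludes nodes already placed in $\mathcal D$.

- If $s_i>(z_1+2\eta)\psi(x_i)$, place $i$ in $\mathcal D$ and set $g_i=\infty$.
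- Otherwise set $1/g_i=(z_1+3\eta)\psi(x_i)-s_i$.

Then (S7) gives (S6). We must bound $|\mathcal D|$.

Every finite $g_l$ is at most $1/(\eta\inf\psi)$. Let $c=(\eta\inf\psi)^2$. If we discard at most $cd$ children of $i$, the remaining sum $s_i'$ is at least $s_i-\eta\psi(x_i)$. Whether or not $i\in\mathcal D$, it follows that
$$
(z_1+\eta)\psi(x_i)-s_i'<1/g_i. \tag{S8}
$$

Call $i$ *excited* if $g_i\ge t_{r_i}$. Inequality (S8) has two consequences.

**(A)** Suppose $i$ has at most $cd$ excited children. Discarding them gives $s_i'\le y_i\cdot t$, so $h(y_i)+\eta\psi(x_i)<1/g_i$. Hence $J_1(g_i)\le I(y_i)<\infty$. If $i$ is also typical, then it is not excited, by (S5).

**(B)** After any set of at most $cd$ children is discarded,
$$
J_{j+1}(g_i)\le\frac1d\sum_{l\text{ remaining}}J_j(g_l).
$$
To see this, take $x=x_i$ in Eq. (3). Let $\gamma=g_l$ for a uniformly chosen neighbor $l$, replaced by $0$ unless $l$ is a remaining child. (Take $\gamma=0$ if $i$ is isolated.)

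For excited $i$, let $\mathcal T_i$ consist of $i$ and all descendants reached through excited children. For other $i$, let $\mathcal T_i$ be empty. By (A), each typical node of $\mathcal T_i$ has more than $cd\ge2$ children in $\mathcal T_i$. So at least half the nodes of $\mathcal T_i$ are atypical, and
$$
w(\mathcal T_i)\ge\iota|\mathcal T_i|/2,\qquad|\mathcal T_i|\le2m_0\le\log^2N .
$$

We claim that for large $N$, all $i\in\mathcal A^+$ and all $j\ge1$,
$$
J_j(g_i)=\infty\ \Longrightarrow\ |\mathcal T_i|\ge(cd)^j, \tag{S9}
$$
$$
w(\mathcal T_i)\ge\min\{K(cd)^{j-1},\ d^{j-1}J_j(g_i)\}. \tag{S10}
$$
Both statements are trivial for nodes that are not excited, by (S3). For excited nodes we use induction on $j$.

For (S9), the case $j=1$ follows from (A). If $J_{j+1}(g_i)=\infty$, then (B) forces more than $cd$ children with $J_j(g_l)=\infty$. This gives the inductive step.

For (S10) with $j=1$, either (A) applies, or $w(\mathcal T_i)\ge\iota cd/2\ge K$. For the step, call a child *large* if $w(\mathcal T_l)\ge K(cd)^{j-1}$. If more than $cd$ children are large, then $w(\mathcal T_i)\ge K(cd)^j$. Otherwise discard the large children. The others satisfy $w(\mathcal T_l)\ge d^{j-1}J_j(g_l)$, so (B) gives $w(\mathcal T_i)\ge d^jJ_{j+1}(g_i)$.

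Now let $i\in\mathcal D$, so that $g_i=\infty$. If $\ell=\infty$, then (S9) applies for every $j$, which is impossible in a finite graph. In that case $\mathcal D$ is empty.

If $\ell<\infty$, choose $K$ with $Kc^{\ell-1}\ge\Lambda$. Apply (S10) with $j=\ell$, and (S9) with $j=\ell-1$ (or $|\mathcal T_i|\ge1$ if $\ell=1$). This gives
$$
w(\mathcal T_i)\ge w_0:=d^{\ell-1}\max\{\Lambda,\ \iota c^{\ell-1}/2\}.
$$
Since $\lim dw_0/\log N\ge\alpha(z_1)>a$, Lemma 3 and Markov's inequality give $|\mathcal D|\le N^{1-a}$ w.h.p.

*Step 3: the set $\mathcal D$ for $\psi(x)=x$.* Here $0<\beta_1<\infty$, so $m_0=O(1)$. Take $K\ge2\theta_{\min}$, and $\epsilon>0$ with $\beta_1(\Lambda-2\epsilon)>\max(a,0)$. Choose $0<\xi<\theta_{\min}/2$ such that $I(y)\ge\theta_{\min}-\epsilon$ for $|y|\le\xi$. Call $i$ *light* if $x_i\le\xi$; such nodes are also treated separately in Ref. [9]. Place $i\in\mathcal A^+$ in $\mathcal D$ in any of the following cases:

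- $h(y_i)<0$;
- $i$ is light and has a neighbor $l$ with $h(y_l)<1/z_1$;
- $i$ is light and its component of $\mathcal A^+$ contains another light node.

In each case $i$ lies in a subtree of bounded size and weight at least $\Lambda-2\epsilon$. Lemma 3 gives $|\mathcal D|\le N^{1-a}$ w.h.p.

Each component of $\mathcal A^+\setminus\mathcal D$ contains at most one light node, which we take as its root when present. If there is a cycle, remove from it an edge between two nodes that are not light. This again affects only the $o(1)$ term in (S6).

For $i$ not light, put $1/g_i=h(y_i)+\eta x_i\ge\eta\xi$. By (S5), $g_i\le t_{r_i}$ at typical nodes. So at every node that is not light,
$$
1/g_i+s_i\le(z_1+\eta)x_i+m_0/(\eta\xi d)\le(z_1+2\eta)x_i .
$$
At a light root every child has $g_l\le z_1$, so $s_i\le z_1x_i$. Now (S7) gives (S6). ∎

## V. LOWER BOUND ON THE TAIL

**Proposition 6.** If $z>z_0$ and $\alpha(z)<1$, then w.h.p. $\mathcal N(z)\ge N^{1-\alpha(z)-o(1)}$.

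*Proof.* Here $\ell=\ell(z)$ is finite and $d^\ell=O(\log N)$.

*Test vectors.* For an induced rooted subtree, let $Q_i$ be the infimum of $\langle f,(z\Psi-A/\sqrt d)f\rangle$ over vectors $f$ with $f_i=1$, supported on $i$ and its descendants. Suppose that the children satisfy $Q_l\le1/\gamma_l$, with $\gamma_l\ge0$. Giving their test vectors the amplitudes $\gamma_l/\sqrt d$ shows that
$$
Q_i\le z\psi(x_i)-\frac1d\sum_l\gamma_l. \tag{S11}
$$

*Exploration.* To *process* a node is to reveal all its edges. A node is *touched* if it is processed or adjacent to a processed node. Fix a small $\epsilon>0$ and run $\lfloor N^{1-\epsilon}\rfloor$ trials in sequence.

Each trial starts from an untouched root and tries to grow a tree following a design, specified below, of bounded height and with degrees $O(d)$. Each processed node must have the required numbers of untouched neighbors in each block, and no touched neighbor other than its parent. The trial stops at the first failure.

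We stop the whole procedure if a degree above $\log^2N$ is found, which has probability $o(1)$. So at most $N^{1-\epsilon+o(1)}$ nodes are touched. Conditionally on the past, the numbers of untouched neighbors of a node in block $r$ are independent binomials with means $(\mu_{rs}+o(1))d$. An unwanted edge to a touched node has probability at most $N^{-\epsilon+o(1)}$.

*Typical trees.* Fix a height $n$, and require every node up to that height to have a profile within $\delta$ of its row of $\mu$. There are $d^{O(1)}$ such nodes, so this succeeds with probability $1-o(1)$ by Chernoff's bound. Given $\epsilon'>0$, take $n$ large and then $\delta$ small. By (S11) and (S2), a root in block $r$ then has $Q\le1/(t_r-\epsilon')$.

*Designs.* We claim that if $J_j(g)<L<\infty$, then some design gives $Q_{\rm root}<1/g$ and succeeds with probability at least $e^{-d^jL}$ for large $N$. This holds whether or not the root has a parent.

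For $j=1$, choose $y$ and $r$ with $I_r(y)<L$ and $h_z(y)<1/g$. Give a root in block $r$ exactly $\lfloor dy_s\rfloor$ children in block $s$, each the root of a typical tree. By Stirling's formula the probability is $e^{-dI_r(y)-o(d)}$. For small $\epsilon'$, (S11) gives $Q_{\rm root}<1/g$.

For the step, choose a pair $(x,\gamma)$ admissible in Eq. (3) with $x\,\mathbb EJ_j(\gamma)<L$. For each value $\gamma_a$ of $\gamma$, give the root $\lfloor dx\,\mathbb P(\gamma=\gamma_a)\rfloor$ children. Each of them follows a level-$j$ design for $\gamma_a$, with cost slightly above $J_j(\gamma_a)$. Since all $\mu_{rs}>0$, the requirement on the root has probability $e^{-O(d)}=e^{-o(d^{j+1})}$. Multiplying the probabilities and applying (S11) proves the claim.

Taking $j=\ell$ and $g=\infty$ gives a design with $Q_{\rm root}<0$ whenever $J_\ell(\infty)<\infty$. For $\psi(x)=x$ there is a further design. Its root lies in a block of minimal $\theta_r$ and has a single child, which follows a level-one design with $g=z$. This costs an extra factor $e^{-d\theta_{\min}-o(d)}$, and (S11) gives $Q_{\rm root}<z/d-z/d=0$.

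In all cases, each trial yields $Q_{\rm root}<0$ with conditional probability at least $e^{-d^\ell(\Lambda(z)+\epsilon)}$. By binomial domination, w.h.p. there are at least $N^{1-\alpha(z)-O(\epsilon)}$ successes. Their test vectors are supported on processed nodes, so the supports are disjoint and mutually nonadjacent. Hence $z-W$ is negative definite on the span of the vectors $\Psi^{1/2}f$. Let $\epsilon\to0$. ∎

## VI. THE BAND AND THE ISOLATED EIGENVALUES

*Moments.* Let $\bar\Psi=\operatorname{diag}\psi_{r_i}$ and $\bar V=\bar\Psi^{-1/2}U$. Let $\bar W$ be $\bar\Psi^{-1/2}X\bar\Psi^{-1/2}$ with its diagonal set to zero. For fixed $m$, the usual moment method gives
$$
N^{-1}\operatorname{Tr}\bar W^m\to\int\lambda^m\,d\rho,\qquad U^\top\bar W^mU\to\operatorname{diag}\int\lambda^m\,d\rho_r. \tag{S12}
$$
Indeed, only walks traversing each edge at least twice contribute to the expectations. Those with $n'$ nodes and $e$ edges contribute $O(N^{n'-1-e}d^{e-m/2})$. Thus only trees with each edge traversed exactly twice survive, and these walks are closed. Splitting them at the first return to the root gives Eq. (2) for their generating series. The variances involve only pairs of walks that share an edge, and are $O(1/N)$.

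Let $P$ be the projection onto the typical nodes. Lemma 2 gives $\|PXP\|\le C$, so
$$
\|P(W_0-\bar W)P\|\le o_\delta(1)+o(1), \tag{S13}
$$
where $o_\delta(1)\to0$ as $\delta\to0$. Similarly, Lemma 4 and the continuity of $\psi$ give $\|V-\bar V\|\to0$.

*Proof of Theorem 1.* The matrix $W-\bar W$ differs from $P(W_0-\bar W)P$ by a matrix of rank at most $2|\mathcal A|+B=o(N)$. So (S12) and (S13) give (a).

Proposition 5 gives $\mathcal N(z)\le B+N^{1-a}$ for all $z_1\in(z_0,z)$ and $a<\alpha(z_1)$. Together with Proposition 6, this gives (b).

For $z>z_*$ we can take $a>1$, so that $\mathcal D$ is empty. Then $\|W_0\|\le z$ and $\mathcal N(z)\le B$. For $z<z_*$, use Lemma 1 and Proposition 6 if $z_*>z_0$, and part (a) if $z_*=z_0$. This gives (c). ∎

*Proof of Theorem 2.* If $z_*=\infty$, the statement follows from Theorem 1(c). So let $z_*<\infty$. As just shown, $\|W_0\|\le z_*+o(1)$.

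We first compare $V^\top W_0^mV$ with $\bar V^\top\bar W^m\bar V$. Put $Y=A+\bar A$. In either expression, the walks that visit $\mathcal A$ contribute at most
$$
d^{O(1)}N^{-1}\sum_{a=0}^m\sum_{i\in\mathcal A}(Y^a\mathbf 1)_i(Y^{m-a}\mathbf 1)_i .
$$
Each positive integer moment of an entry of $Y$ is $O(d/N)$, so counting walks from $i$ gives $\mathbb E(Y^a\mathbf 1)_i^4\le d^{O(1)}$. Also $\mathbb P(i\in\mathcal A)\le e^{-\iota d/2}$. By Hölder's inequality the displayed quantity tends to zero.

The remaining walks are compared by (S13). Letting $\delta\to0$ and using (S12), we get
$$
V^\top W_0^mV\to\operatorname{diag}\Big(\psi_r^{-1}\int\lambda^m\,d\rho_r\Big).
$$
Polynomial approximation now gives
$$
G(z):=V^\top(z-W_0)^{-1}V\to T(z),
$$
together with its derivative, locally uniformly on $\mathbb C\setminus[-z_*,z_*]$.

We finish with the finite-rank argument of Ref. [18], also used in Ref. [2]. For $z>z_*$, conjugate $W-z$ by $(z-W_0)^{-1/2}$. This shows that $\mathcal N(z)$ is the number of eigenvalues of $G^{1/2}\Sigma G^{1/2}$ above one. Equivalently, it is the number of positive eigenvalues of $\Sigma-G(z)^{-1}$.

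By (S1), the eigenvalues of $\Sigma-T(z)^{-1}$ decrease in $z$ at rate at least $\min_r\psi_r$. By Weyl's inequality, w.h.p. $\lambda_j>z$ if $z_*<z<\bar\zeta_j$, and $\lambda_j\le z$ if $z>\max(\bar\zeta_j,z_*)$. With Theorem 1(c), this gives the limit of $\lambda_j$.

Write $\lambda=\lambda_j$ and $b=V^\top v$. Then $b$ is bounded, $u_r=\sqrt{\psi_r}\,b_r+o(1)$, and $(\lambda-W_0)v=V\Sigma b$.

In case (a) this yields $b=G(\lambda)\Sigma b$ and
$$
1=\|v\|^2=-(\Sigma b)^\top G'(\lambda)\,\Sigma b=\sum_r(1/t_r)'(\bar\zeta_j)\,b_r^2+o(1).
$$

In case (b), $\lambda\to z_*$. Fix a small $\eta>0$ and put $\zeta=\lambda+i\eta$. Then
$$
G(\zeta)\big(G(\zeta)^{-1}-\Sigma\big)b=i\eta\,V^\top(\zeta-W_0)^{-1}v .
$$
The right side has norm at most $(\eta\|\operatorname{Im}G(\zeta)\|)^{1/2}$. This is $O(\sqrt\eta)$, because $G(\zeta)\to T(z_*+i\eta)$ and $|t_r(z_*+i\eta)|\le t_r(z_*)<\infty$.

By dominated convergence, $T(z_*+i\eta)\to T(z_*)$ as $\eta\to0$. The hypothesis in (b) therefore bounds the inverse of the matrix on the left, uniformly for small $\eta$. Thus $\|b\|=O(\sqrt\eta)$ w.h.p. Letting $\eta\to0$ gives $u\to0$. ∎
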